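# Reducible Error Is Not Sampling Error: Curvature and Output Rank in Constrained Latent Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhou measure the burden on a flow model by its reducible error, the distance from the Bayes field to the fields that a head of output rank $d$ can produce. A sampler, however, needs only the marginals of that field. We ask what rank a head followed by a tangent projection needs in order to sample every distribution on a constraint $M\subset\mathbb R^n$.

First, the sphere needs rank $n$. Below that rank a conservation law turns the tail of the data spectrum into a Wasserstein error that no training objective removes. Second, the sphere is the worst case. On any compact connected constraint, the generic multiplicity of the principal curvatures plus one suffices. Rank two therefore suffices on an ellipsoid with distinct axes, in any dimension, and on the sphere itself once the projection is tilted. The marginals are reproduced exactly, by regression on a target that does not depend on the data distribution. For analytic hypersurfaces and $d\ge n/2$, rotational symmetry is the only obstruction. Third, the cost depends on how many constraints there are. If tokens are normalised in groups of $g$ channels, the least rank is exactly $g$. At half width the optimal energy per coordinate is $\Theta(g)$, and a closed-form target attains it.

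## 1 Introduction

Image generators built on representation encoders work with tokens whose dimension $n$ is comparable to the network width $d$. Zheng et al. (2025) bound the flow-matching loss from below when $d<n$ and conclude that the width should reach the token dimension. Chen and Zhou (2026) show that the obstruction depends on the formulation. On spherical latents, projecting the output onto the tangent space can leave no reducible error where adding it leaves a positive one.

Both analyses compare the network with the Bayes field $m^*$. But the sampler has the same marginals $p_t$ under every field $\widehat m$ with
$$\operatorname{div}\bigl(p_t(\widehat m-m^*)\bigr)=0 .$$
This is one scalar equation, however large $n$ is. A head might therefore miss almost all of $m^*$ and still sample exactly.

This suggests a question about the projected formulation: *how many output channels does it need in order to sample every distribution on its constraint?* The projection turns a fixed output subspace into one that varies with the state, and what matters is how it varies. On a round sphere the answer is $n$. On an ellipsoid with distinct axes, however close to round, it is $2$.

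**Contributions.**

1. *An obstruction to sampling.* On the sphere, the tangent projection and the scalar-skip formulations conserve the direction of the noise outside the head. This gives a lower bound on the error of the samples (Theorem 1).
2. *A curvature criterion for the rank.* We bound the rank for every compact connected constraint. We determine it for ellipsoids, products of spheres and all analytic constraints that have a point with distinct principal curvatures (Theorem 2, Corollaries 1 and 2).
3. *The cost of a narrow head.* We bound the energy from below for every projection and match the bound at half width with an explicit regression target (Theorem 3).

All proofs are in Appendix A.

## 2 Setting: heads, paths and constraints

### 2.1 Heads and paths

A grid $Z=(z_1,\dots,z_N)$ consists of $N$ tokens. The data grid has law $\mathbf Q$ and token covariance $\Sigma_x$. We write $\operatorname{tail}_d(\Sigma_x)$ for the sum of all but the $d$ largest eigenvalues. Time runs from noise at $t=1$ to data at $t=0$.

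A *constraint* is a compact connected smooth submanifold $M\subset\mathbb R^n$, without boundary and of dimension at least two. We remove affine constraints by working in the affine hull, so $M$ lies in no hyperplane. The orthogonal projection onto $T_zM$ is $P_T(z)$.

A *head* of rank $d$ is a $d$-dimensional subspace $V\subset\mathbb R^n$. A *network* is a collection of smooth functions $f_i(Z,t)\in V$. This is the smooth version of the class $\mathcal F_d$ of Chen and Zhou, except that we count an output bias as one of the $d$ columns. The sampler starts from independent uniform tokens and solves
$$\dot z_i=\widehat m_i=P_T(z_i)\,f_i(Z,t).\tag{1}$$

A *path* is a family of positive probability densities $p_t$ on $M^N$, smooth in $(t,Z)$. A network *follows* it if $\partial_tp_t+\operatorname{div}(p_t\widehat m)=0$. The flow of (1) then carries each $p_t$ exactly to every other. A head *generates* a law if that law is a weak limit of laws reached by (1).

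**Definition 1 (Sampling rank).** A head is *universal* if, for every $N$, every path is followed by some network with that head. The *sampling rank* $d_*(M)$ is the least rank of a universal head.

A universal head generates every $\mathbf Q$. Indeed, noising each token with the kernel proportional to $\exp(-(1-t)|z-x|^2/t)$ gives a path that is uniform at $t=1$ and tends to $\mathbf Q$ as $t\to0$.

### 2.2 Curvature and symmetry

Write $\ell_a(z)=a^\top z$. If $a$ is normal to $M$ at $z$, then $z$ is a critical point of $\ell_a|_M$. The Hessian there is the *shape operator* $S_a$, a symmetric operator on $T_zM$ whose eigenvalues are the principal curvatures in direction $a$.

We use two integers.

- The *multiplicity* $\mu(M)$ is the least integer that bounds the multiplicities of all eigenvalues of $S_a$, for almost every $(z,a)$ in the normal bundle.
- The *symmetry* $s(M)$ is the largest dimension of a subspace $E$ such that, for a suitable origin, $M$ is invariant under all orthogonal maps that fix $E^\perp$ pointwise.

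## 3 Marginals and the learner's task

Call the fields $P_TF$, with $F:M\to V$ smooth, *available*. Let $\mathcal G$ be the group generated by their flows, and set
$$\mathcal T(z)=\operatorname{span}\{(\Phi_*X)(z):\Phi\in\mathcal G,\ X\text{ available}\}.$$

**Definition 2 (Transitive head).** A head is *transitive* if $\mathcal T(z)=T_zM$ for every $z$.

By the orbit theorem (Sussmann, 1973), this says that available flows connect any two points.

**Proposition 1 (A target inside the head).** Let $V$ be transitive.

(a) $V$ is universal, and the network can be chosen to depend smoothly on any parameters of the path.

(b) Let $\pi_t(z\mid x)$ be a positive noising kernel on $M$, smooth in $(t,z,x)$. There is a smooth target $U_t(z,x)\in V$ with the following property. For every $N$ and every $\mathbf Q$, with tokens noised independently by $\pi_t$, the least-squares predictor
$$f_i(Z,t)=\mathbb E[U_t(z_i,x_i)\mid Z]$$
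follows the path of noisy marginals.

Part (a) is a variant of the nonholonomic Moser theorem (Khesin and Lee, 2009; see also Agrachev and Caponigro, 2008). Part (b) combines it with the averaging argument of flow matching (Lipman et al., 2023). Training keeps its noisy inputs and its squared loss, and only the target changes. It remains to decide which heads are transitive.

## 4 Result I: on the sphere, the tail is a sampling error

Velocity prediction, clean-data prediction and scalar skips all give fields of the form
$$\dot z_i=\lambda_iz_i+v_i,\qquad \lambda_i\in\mathbb R,\quad v_i\in V.\tag{2}$$
So do the three spherical formulations of Chen and Zhou: exact compensation, projection and scalar offload. Here $\lambda_i$ and $v_i$ may depend on the whole grid. We assume that trajectories are continuous on $[0,1]$ and that $\lambda_i$ is locally integrable on $(0,1)$.

**Theorem 1 (A conserved direction).** Let $d<n$, and start (2) from independent standard Gaussian or uniform spherical tokens. Then $P_{V^\perp}z_i$ stays on the line through its initial value. If $\mathbf Q$ is supported on at most $K$ grids with tokens of norm $\sqrt n$, the output law $\widehat{\mathbf Q}$ satisfies
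$$\frac1N\,W_2^2(\widehat{\mathbf Q},\mathbf Q)\ \ge\ \operatorname{tail}_d(\Sigma_x)-\frac{n}{n-d}\Bigl(2\log2+\frac{4\log K}{N}\Bigr).$$

The head may be fitted to the data, and the network may be trained by any method. For $n=768$, $d=384$, $N=256$ and $K=1.3\times10^6$, the subtracted term is below $3.3$, against a token energy of $768$. On the sphere, the projection thus cannot do appreciably better than truncating the data to $d$ principal components.

## 5 Result II: same dimension, different ranks

The conservation law uses the fact that the sphere bends equally in all directions.

**Theorem 2 (Curvature and rank).**

(a) For every constraint,
$$\max\{2,s(M)\}\ \le\ d_*(M)\ \le\ \mu(M)+1 .$$
Almost every head of rank $\mu(M)+1$ is transitive. Every head of rank below the lower bound fails to generate some point mass.

(b) Let $M$ be real analytic. If a single shape operator has distinct eigenvalues, then $d_*(M)=2$. Moreover $d_*(M)\le\dim M$, unless $M$ is a round sphere, for which $d_*(M)=\dim M+1$.

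(c) Let $M$ be a real analytic hypersurface and $n/2\le d\le n$. If $d\ge s(M)$, almost every head of rank $d$ is transitive. If $d<s(M)$, none is universal.

The proof of (a) uses one output channel $a$ to carry any point towards a critical point of $\ell_a$. That channel's flow fixes the critical point and acts on its tangent space by $e^{\tau S_a}$. If the eigenvalues differ, the images of one further channel under these maps span the tangent space. Part (c) is a converse to the symmetry bound: from the failure of this argument we reconstruct a rotational symmetry of $M$.

For $g\ge2$ dividing $n$, let $M_g$ be the set of tokens whose $n/g$ groups of $g$ channels each have norm $\sqrt g$. The sphere is $M_n$.

**Corollary 1 (Exact ranks).** Let $n\ge3$.

(a) The ellipsoid $z^\top Az=1$, with $A\succ0$, has sampling rank $\max\{2,m\}$, where $m$ is the largest multiplicity of an eigenvalue of $A$.

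(b) $d_*(M_g)=g$.

### 5.1 Same constraint, another projection

The latents need not change. For $A\succ0$, let
$$\Pi_A(z)=I-\frac{Azz^\top}{z^\top Az}.$$
This projects onto the tangent space $z^\perp$ of the sphere, orthogonally in the metric $A^{-1}$. For an invertible covariance, $A=\Sigma_x$ imposes the norm constraint in the Mahalanobis metric of the data.

Chen and Zhou join the data to uniform spherical noise $\varepsilon$ either along geodesics or along chords $z=(1-t)x+t\varepsilon$. On chords the radial velocity is the known function
$$b_{\rm rad}=\frac{(2t-1)(n-|z|^2)}{2t(1-t)}\,\frac{z}{|z|^2}.$$

**Corollary 2 (Rank two on the sphere).** Let $A\succ0$ have distinct eigenvalues, and replace $P_T$ by $\Pi_A$ on $M_n$. Almost every head of rank two is then transitive, and Proposition 1 applies.

If $\mathbf Q$ has a smooth positive density, such a head follows the geodesic path. With $\widehat m=b_{\rm rad}+\Pi_Af$, it also carries the marginals of the chord path exactly between any two times in $(0,1)$.

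The two projections enforce the same constraint and have the same range. One needs rank $n$ and the other rank two.

## 6 Result III: one constraint or many

A narrow head moves mass in the missing directions by circulating it in the available ones, which takes energy. We quantify this on $M_g$.

We use the *conformal kernel* $\pi_\tau(\cdot\mid x)$, the law of a uniform token after flowing for time $\tau$ along $P_Tx$. It is uniform at $\tau=0$ and concentrates at $x$ as $\tau\to\infty$. On each group, rescaled to unit vectors $y$ and $x$, its density is
$$\bigl(\cosh\tau-x^\top y\,\sinh\tau\bigr)^{-(g-1)},\tag{3}$$
the spherical Cauchy law (Kato and McCullagh, 2020).

The Bayes field is $P_TD$, with $D=\mathbb E[x\mid Z]$. The *cost* of a field at time $\tau$ is its energy per coordinate, $\frac1{nN}\sum_i\mathbb E|\widehat m_i|^2$. The Bayes field has cost at most $1$.

**Theorem 3 (The cost of a narrow head).**

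(a) Let the data be one grid with $\frac1N\sum_ix_ix_i^\top=I$. Take any head of rank $d<n$ and any projection onto the tangent spaces of $M_g$, orthogonal or not. A network that follows the conformal path has, at $\tau=0$, cost at least
$$\tfrac14\,(1-d/n)^2\max\{g,\ n/d\}.$$

(b) Let $n=kd$ with an integer $k\ge2$ and $g\mid d$. There are a head of rank $d$ and a target as in Proposition 1(b) such that
$$\tfrac1n\,\mathbb E\bigl[\,|U_\tau|^2\mid x\bigr]\le C(g,k,\bar\tau)\qquad\text{for all }x\text{ and }\tau\le\bar\tau .$$
The constant does not depend on $n$, and it bounds the cost for every $N$ and $\mathbf Q$.

(c) For $k=2$, the target (4) below achieves $C(g,2,\bar\tau)\le C(\bar\tau)\,g$. At half width, the optimal worst-case cost over $\tau\le\bar\tau$ is therefore $\Theta(g)$.

With a single norm constraint, the cost at half width is at least $n/16$ under every projection. With groups of bounded size, it stays bounded as $n\to\infty$.

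### 6.1 A target in closed form

Pair the groups. In one pair, rescale the noisy groups to unit vectors $y_1,y_2$ and the clean groups to unit vectors $x_1,x_2$. The head writes a single vector $h\in\mathbb R^g$ to both, with different gains:
$$X_h=(P_{y_1}h,\ 2P_{y_2}h),\qquad P_y=I-yy^\top .$$
Define
$$\zeta=(g-1)\sum_{j=1}^2 j\,\frac{x_j\sinh\tau-y_j\cosh\tau}{\cosh\tau-x_j^\top y_j\sinh\tau},\qquad H_{ab}=\zeta_a\zeta_b+X_{e_a}\zeta_b ,$$
where $X_{e_a}\zeta_b$ is a directional derivative. The target for the pair is $\sqrt g\,(h,2h)$, with
$$h=\frac{8x_1-x_2}{6}+\frac{H-2H^\top+(\operatorname{tr}H)I}{g-1}\cdot\frac{x_2-2x_1}{6}.\tag{4}$$

### 6.2 Comparison with the reducible error

None of these heads approximates the Bayes field. For the data of Theorem 3(a) at $\tau=0$, that field has energy $\dim M_g$ per token. Its projection onto $P_TV$ has energy at most $d$. On $M_2$ with $n=768$, a generic head of rank two thus misses at least $382/384$ of the Bayes field's energy, and it still follows the path exactly.

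## 7 Related work

**Width and output rank.** Zheng et al. (2025) and Chen and Zhou (2026) bound errors in the field. Theorem 1 gives a corresponding bound for samples. Theorem 2 shows that such a bound cannot be inferred from the field error in general. Álvarez-López et al. (2026) prove distributional universality for affine-invariant families of fields, which have all output directions.

**Transport along restricted directions.** Khesin and Lee (2009) transport densities along bracket-generating distributions, and Agrachev and Caponigro (2008) generate diffeomorphisms from transitive families. Mei et al. (2024), Elamvazhuthi (2025) and Lee and Zimmerman (2026) develop flow matching for given control systems, using interpolations adapted to the controls. These works take the control system as given. We determine when a constraint and a linear head produce a controllable one, and we keep the noising path fixed. The freedom to add a divergence-free flux is discussed by Horvat and Pfister (2024).

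**Generating with few fields.** Two generic vector fields act transitively (Lobry, 1972). Brackets of arbitrary gradient fields generate all fields (Kazandjian et al., 2026; Abdelgalil and Georgiou, 2026). Neither statement covers a linear head, whose columns give only gradients of linear functions on a fixed $M$. The sphere shows that generic pairs of these can fail.

**Borrowed tools.** Our eigenvector criterion is the test of Hautus (1969), applied at a critical point. The description of curvature leaves as spheres is classical (Cecil and Ryan, 2015). Separating systems by their gains through iterated brackets is an idea from ensemble control (Li and Khaneja, 2006).

## 8 Discussion

### 8.1 Principles for design

1. *Choose the normalisation with the width in view.* A full-token norm with orthogonal projection needs the largest possible rank. Groups of size $g$ need rank $g$.
2. *Prefer many small constraints.* Tilting a single constraint removes the obstruction, but its cost grows with $n$.
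3. *Change the target together with the head.* Regression on the usual velocity returns the best approximation to $m^*$, which need not have the right marginals.

### 8.2 Limits of the analysis

The results concern deterministic samplers and networks that read the whole input, as in $\mathcal F_d$. They do not cover the additional input bottleneck of Zheng et al., and we report no training experiments. The constants in Theorem 3 are not uniform as $\bar\tau\to\infty$, and the bounds are shown to match only at half width. The exact sampling rank of a general constraint with repeated curvatures remains open outside the cases above.

## 9 Conclusion

The rank needed to reproduce the Bayes field and the rank needed to sample are different quantities. Under tangent projection the second is controlled by repeated principal curvatures, and it equals two when there are none. Among analytic constraints, only the round sphere needs more output channels than it has dimensions.

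## References

- A. Agrachev and M. Caponigro (2008). Families of vector fields which generate the group of diffeomorphisms. arXiv:0804.4403.
- M. Abdelgalil and T. Georgiou (2026). The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585.
- A. Álvarez-López, J. Cheng, L. Zhang and Q. Li (2026). Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.
- T. Cecil and P. Ryan (2015). *Geometry of Hypersurfaces*. Springer.
- S. Chen and J. Zhou (2026). Information is not implementation. arXiv:2611.40541.
- K. Elamvazhuthi (2025). Flow matching for measure transport and feedback stabilization of control-affine systems. arXiv:2510.02706.
- M. Hautus (1969). Controllability and observability conditions of linear autonomous systems. *Indag. Math.* 31.
- C. Horvat and J.-P. Pfister (2024). On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. ICLR.
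- S. Kato and P. McCullagh (2020). Some properties of a Cauchy family on the sphere derived from the Möbius transformations. *Bernoulli* 26.
- B. Kazandjian, O. Mohsen and E. Pozzoli (2026). The Lie algebra generated by gradient vector fields. arXiv:2607.26890.
- B. Khesin and P. Lee (2009). A nonholonomic Moser theorem and optimal mass transport. arXiv:0802.1551.
- W. Lee and S. Zimmerman (2026). Sub-Riemannian flow matching. arXiv:2611.28433.
- J.-S. Li and N. Khaneja (2006). Control of inhomogeneous quantum ensembles. *Phys. Rev. A* 73.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel and M. Le (2023). Flow matching for generative modeling. ICLR.
- C. Lobry (1972). Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* 22.
- Y. Mei, M. Al-Jarrah, A. Taghvaei and Y. Chen (2024). Flow matching for stochastic linear control systems. arXiv:2412.00617.
- H. Sussmann (1973). Orbits of families of vector fields and integrability of distributions. *Trans. AMS* 180.
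- B. Zheng, N. Ma, S. Tong and S. Xie (2025). Diffusion transformers with representation autoencoders. arXiv:2510.11690.

## Appendix A: Proofs

### A.1 Marginals and targets

**Lemma A.1.** Let $\mathcal X$ be a family of smooth fields on a compact connected Riemannian manifold without boundary. Suppose their push-forwards under the group generated by their flows span every tangent space. Then there are finitely many $X_j\in\mathcal X$ and linear operators $\mathcal R_j$, preserving smooth dependence on parameters, such that
$$\rho=\sum_j\operatorname{div}\bigl(\mathcal R_j[\rho]\,X_j\bigr)$$
for every smooth $\rho$ of integral zero.

*Proof.* Write $\rho=\operatorname{div}J$ with $J=\nabla\Delta^{-1}\rho$. By compactness, finitely many fields of the form $\Phi_*X$ span every tangent space. The minimum-norm coefficients of $J$ in these fields are smooth and linear in $\rho$. It therefore suffices to treat one term $\operatorname{div}(\phi\,\Phi_*X)$.

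Let $\Phi_\#$ denote the push-forward of signed densities. By change of variables,
$$\operatorname{div}(\phi\,\Phi_*X)=\Phi_\#\sigma,\qquad \sigma=\operatorname{div}\bigl((\Phi^{-1}_\#\phi)\,X\bigr),$$
and $\sigma$ has the required form. For $Y\in\mathcal X$ and any smooth $\sigma'$, the continuity equation gives
$$(e^{sY})_\#\sigma'-\sigma'=-\operatorname{div}\Bigl(Y\int_0^s(e^{uY})_\#\sigma'\,du\Bigr).$$
Telescoping over the finitely many flows that compose $\Phi$ puts $\Phi_\#\sigma-\sigma$ in the required form too. Every operation used is linear and preserves smooth families. ∎

*Proof of Proposition 1.* (a) Let each available field act on one token of $M^N$ at a time. This family satisfies the hypothesis of Lemma A.1. Apply the lemma to $-\partial_tp_t$ and divide the resulting flux by $p_t$.

(b) Apply (a) with $N=1$ and parameter $x$. This gives $U_t$ with $\partial_t\pi_t+\operatorname{div}(\pi_tP_TU_t)=0$. Then
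$$p_t=\int\prod_j\pi_t(z_j\mid x_j)\,d\mathbf Q,\qquad p_tf_i=\int U_t(z_i,x_i)\prod_j\pi_t(z_j\mid x_j)\,d\mathbf Q .$$
Both are smooth by compactness, $p_t>0$, and $f_i\in V$. Differentiating under the integral gives $\partial_tp_t+\sum_i\operatorname{div}_{z_i}(p_tP_Tf_i)=0$. ∎

### A.2 Result I

*Proof of Theorem 1.* The component $u_i=P_{V^\perp}z_i$ solves $\dot u_i=\lambda_iu_i$, so it stays on one line. The initial directions $\omega_i$ are independent and uniform on the unit sphere of $V^\perp$, a space of dimension $n'=n-d$.

For every data grid, the output satisfies
$$|z_i-x_i|^2\ge|P_{V^\perp}x_i|^2-(x_i^\top\omega_i)^2 .$$
The first term has mean at least $\operatorname{tail}_d(\Sigma_x)$. Under any coupling, the sum over $i$ of the second terms is at most its maximum over the $K$ grids.

For a unit $e\in V^\perp$, the even moments of $\sqrt{n'}\,e^\top\omega_i$ are at most those of a standard Gaussian. Since $|x_i|^2=n$, this gives $\mathbb E\exp\bigl(\frac{n'}{4n}(x_i^\top\omega_i)^2\bigr)\le\sqrt2$. By independence and Jensen's inequality,
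$$\frac{n'}{4n}\,\mathbb E\max_{\text{grids}}\sum_i(x_i^\top\omega_i)^2\le\log K+\frac N2\log2 .$$
Dividing by $Nn'/(4n)$ gives the claim. ∎

### A.3 Result II

**Lemma A.2.** Let $a\in V$. If $V$ is not transitive, there are a critical point $z_0$ of $\ell_a|_M$ and an eigenvector $\xi$ of $S_a$ at $z_0$ with $\xi\perp\mathcal T(z_0)$. In particular $\xi\perp V$.

*Proof.* By definition, $D\Phi\,\mathcal T(z)=\mathcal T(\Phi z)$ for $\Phi\in\mathcal G$. The set where $\mathcal T(z)\ne T_zM$ is thus invariant under $\mathcal G$. It is also closed and nonempty.

The field $P_Ta$ is the gradient of $\ell_a$, so each of its trajectories accumulates at a critical point. The set therefore contains a critical point $z_0$.

The flow of $P_Ta$ fixes $z_0$ and has differential $e^{\tau S_a}$ there. Hence $\mathcal T(z_0)$ is invariant under the symmetric operator $S_a$, and its orthogonal complement in $T_{z_0}M$ contains an eigenvector. Finally, $\mathcal T(z_0)\supset P_TV$. ∎

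*Proof of Theorem 2(a).* **Upper bound.** The normal bundle has dimension $n$, so the smooth map $(z,a)\mapsto a$ sends null sets to null sets. By Sard's theorem, almost every $\ell_a$ is a Morse function. For almost every $a$, there are thus finitely many critical points, and all eigenspaces of $S_a$ at them have dimension at most $\mu=\mu(M)$.

For almost every $b_1,\dots,b_\mu$, the projections of the $b_j$ span each of these finitely many eigenspaces. No eigenvector is then orthogonal to $V=\operatorname{span}(a,b_1,\dots,b_\mu)$. By Lemma A.2, $V$ is transitive.

**Symmetry bound.** If $d<s(M)$, there is a unit vector $e\in E\cap V^\perp$. The reflection $\sigma$ along $e$ preserves $M$ and fixes $V$. If a token solves $\dot z=P_T(z)v(t)$ with $v(t)\in V$, then $\sigma z$ solves the same equation.

By uniqueness, a token that starts off the mirror never meets it. Each open side of the mirror has positive initial mass and keeps it. So a point mass on one side is not generated.

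**Rank one.** Let $V=\mathbb Ra$, and choose $x$ with $P_T(x)a\ne0$. Every token stays on its gradient line of $\ell_a$. Let $B_\epsilon$ be the set of points whose gradient line meets the open $\epsilon$-ball around $x$.

The closure of a gradient line adds only critical points. As $\epsilon\downarrow0$, the sets $B_\epsilon$ therefore decrease to the line through $x$, which is null because $\dim M\ge2$. For small $\epsilon$, no network puts mass above $1/2$ in the ball, so $\delta_x$ is not generated. ∎

*Proof of Theorem 2(b).* The normal bundle is a connected analytic manifold. The conditions "$S_a$ has a repeated eigenvalue" and "$S_a$ is scalar" define analytic subsets of it, each of which is either null or everything.

If the first is null, then $\mu=1$. If the second is null, then $\mu\le\dim M-1$. If the second is everything, $M$ is totally umbilical. A compact connected totally umbilical submanifold of Euclidean space, of dimension at least two, is a round sphere. For it, $s(M)=\mu(M)+1=\dim M+1$. In each case apply (a). ∎

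*Proof of Theorem 2(c).* The negative statement is in (a). Assume $d\ge s(M)$ and $d\ge n/2$. Since $n\ge3$, we have $d\ge2$.

Let $\nu$ be a unit normal field and $S=S_\nu=-d\nu$. Let $M^\circ$ be the open set where $S$ is invertible and has the maximal number of distinct eigenvalues. Its complement is a proper analytic subset, hence null. On each component $O$ of $M^\circ$, the principal curvatures are analytic and have constant multiplicities.

**Step 1: focal points and symmetries.** Take a principal curvature $\kappa$ on $O$ with eigenspaces $E_\kappa$ of dimension $q\ge2$. For fields $X,Y$ in $E_\kappa$, the Codazzi equation reads
$$(X\kappa)Y-(Y\kappa)X=(S-\kappa)[X,Y].$$
The two sides are orthogonal, so $d\kappa$ vanishes on $E_\kappa$.

Put $r=1/\kappa$ and $c=z+r\nu$. Then $dc=(I-rS)+\nu\,dr$ has kernel $E_\kappa$. Locally, $c$ is a submersion onto a submanifold $F$ of dimension $n-1-q$, and $r$ is a function on $F$.

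From $(z-c)^\top dc=-r\,dr$, the component of $z-c$ tangent to $F$ is $-r\nabla_Fr$. Also $|z-c|=|r|$. Each local fibre of $c$ is therefore an open subset of a round $q$-sphere. This sphere has centre $c-r\nabla_Fr$ and lies in the affine space through that centre normal to $F$. By analytic continuation the whole sphere lies in $M$.

Let $L$ be the affine hull of $c(O)$, and let $E_0$ be the space of vectors orthogonal to $L$. The centres lie in $L$, and $E_0$ is normal to $F$. Hence every isometry fixing $L$ pointwise preserves these spheres. Such an isometry maps $O$ into $M$, and by analytic continuation it maps $M$ into $M$. Thus
$$\dim E_0\le s(M)\le d .$$

**Step 2: a generic head.** If $E_0\ne0$, then $M\cap L$ is null, since $M$ is analytic and lies in no hyperplane. There are countably many pairs $(O,\kappa)$. For almost every $a$, the critical points of $\ell_a$ are therefore finite in number, lie in $M^\circ$, and avoid every such $L$.

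At a critical point $z_0\in O$, the vector $a$ is parallel to $z_0-c(z_0)$. So it has a nonzero component in $E_0$ whenever $E_0\ne0$. For almost every $b_1,\dots,b_{d-1}$, the head $V=\operatorname{span}(a,b_1,\dots,b_{d-1})$ then has three properties at every critical point and for every $\kappa$:

1. If $q\le d-1$, then $E_\kappa\cap V^\perp=0$.
2. If $q\ge d$, then $E_0\cap V^\perp=0$.
3. If $q\ge d$, then $P_TV+E_\kappa=T_{z_0}M$.

Property 3 uses $n-1-q\le d-1$, which is where $d\ge n/2$ enters.

**Step 3: the contradiction.** Suppose $V$ is not transitive, and take $z_0$ and $\xi\in E_\kappa$ from Lemma A.2. By property 1, $q\ge d$. Since $\nu(z_0)\in V$, the slice $\Lambda=M\cap(z_0+V)$ is a manifold near $z_0$, with tangent space $P_TV$ at $z_0$.

The fields
$$Y_b=(a^\top\nu)\,b-(b^\top\nu)\,a,\qquad b\in V,$$
are tangent to $M$ and take values in $V$, so they are available. They span $P_TV$ at $z_0$. Compositions $\Phi$ of their flows thus carry $z_0$ to every nearby point of $\Lambda$.

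Because $\xi\perp V$, we have $\ell_\xi\circ\Phi=\ell_\xi$. The form $d\ell_\xi$ annihilates $\mathcal T(z_0)$, so it also annihilates $\mathcal T(\Phi z_0)$. On $\Lambda$ near $z_0$ this gives
$$0=\xi^\top P_Ta=-(a^\top\nu)(\xi^\top\nu),$$
and hence $\xi^\top\nu=0$. So $\xi^\top c=\xi^\top z_0$ on $\Lambda$ near $z_0$.

By property 3, $c|_\Lambda$ is a submersion onto $F$ at $z_0$. Hence $\xi^\top c$ is constant on a neighbourhood of $z_0$ in $M$, and by analyticity on $O$. This means $\xi\in E_0$, contradicting property 2. ∎

*Proof of Corollary 1.* (a) The shape operator is a multiple of the compression of $A$ to $\nu^\perp$. For almost every $z$, the normal $\nu$ has a nonzero component in every eigenspace of $A$. An eigenvector $\eta\perp\nu$ of the compression satisfies $(A-\lambda)\eta=\gamma\nu$ for some scalar $\gamma$.

If $\lambda$ is not an eigenvalue of $A$, this determines $\eta$ up to scale. If it is, projecting onto its eigenspace gives $\gamma=0$, which leaves at most $m-1$ dimensions. So $\mu\le\max\{1,m-1\}$. Also $s\ge m$, and the bounds of Theorem 2(a) coincide.

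(b) A normal vector is a multiple $\gamma_jz^{(j)}$ of each group. Its shape operator is $-\gamma_j$ on the tangent space of the $j$-th sphere. So $\mu=g-1$, while $s\ge g$. ∎

*Proof of Corollary 2.* Under $z=A^{1/2}y$, the sphere becomes the ellipsoid $y^\top Ay=n$, and
$$A^{-1/2}\,\Pi_A\,A^{1/2}=I-\frac{Ay\,(Ay)^\top}{|Ay|^2}$$
is its orthogonal tangent projection. This ellipsoid has $\mu=1$, and transitivity is invariant under diffeomorphisms. The proof of Proposition 1 applies unchanged.

Now condition on the angles $\Omega_i$ between $x_i$ and $\varepsilon_i$, which are independent of the data. On either path, the direction of $z_i$ arises by moving $x_i$ through an angle $\theta(t,\Omega_i)$ in a uniform tangent direction. This averaging operator is symmetric. The conditional density of the directions is thus the data density averaged over points at those angles, which is positive and smooth in all variables.

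On the geodesic path, $\theta=t\Omega_i$. Averaging over $\Omega$ gives a path, and Proposition 1(a) applies.

On the chord path, $\theta$ is smooth for $\Omega_i\in(0,\pi)$, and
$$|z_i|^2=n\bigl(1-2t(1-t)(1-\cos\Omega_i)\bigr).$$
So $\Omega_i$ is a smooth function of $(|z_i|,t)$. It is conserved by $b_{\rm rad}$ plus any tangent field. Apply Proposition 1(a) with parameter $\Omega$, and multiply the $i$-th output by $|z_i|/\sqrt n$. ∎

### A.4 Result III

*Proof of Theorem 3(a).* At $\tau=0$ the tokens are uniform. Differentiating their means gives
$$\mathbb E\,\widehat m_i=\mathbb E\,P_Tx_i=(1-1/g)\,x_i .$$

Let $\mathcal D(z)$ be the image of $V$ under the projection, so that $\widehat m_i\in\mathcal D(z_i)$. This space has dimension at most $d$. It contains $V\cap T_zM_g$, whose dimension is at least $d-n/g$. Hence
$$\operatorname{tr}(P_{\mathcal D}P_{V^\perp})\le\min\{d,n/g\}.$$

Pair the first identity with $P_{V^\perp}x_i$ and average over $i$. By Cauchy–Schwarz and $\frac1N\sum_ix_ix_i^\top=I$,
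$$(1-1/g)^2(n-d)^2\le\mathbb E\operatorname{tr}(P_{\mathcal D}P_{V^\perp})\cdot\frac1N\sum_i\mathbb E|\widehat m_i|^2 .$$
Since $1-1/g\ge1/2$, the claim follows. ∎

*Proof of Theorem 3(b).* On one unit sphere, let $\pi$ be the density (3). Using $\operatorname{div}P_yb=-(g-1)\,b^\top y$, we get
$$\frac{\operatorname{div}(\pi P_yb)}{\pi}=(g-1)\,\frac{b^\top(x\sinh\tau-y\cosh\tau)}{\cosh\tau-x^\top y\sinh\tau}.\tag{5}$$
For $b=x$ this equals $-\partial_\tau\log\pi$, which verifies (3). In particular the kernel is smooth and positive.

Split the token into $d/g$ blocks of $k$ groups. By Theorem 2(a) and the proof of Corollary 1(b), one block has a transitive head of rank $g$. Its target from Proposition 1(b) is bounded for $\tau\le\bar\tau$, by compactness.

The kernel is a product over blocks, so the concatenated block targets solve the continuity equation for the token. Their total rank is $d$. Conditional expectation and $P_T$ do not increase the second moment, so the same constant bounds the cost. ∎

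*Proof of Theorem 3(c).* **Exactness.** On one unit sphere, differentiation gives, for skew $R$,
$$[P_ya,P_yb]=(ba^\top-ab^\top)y,\qquad [P_ya,Ry]=P_yRa .$$
Hence $\sum_a[P_ye_a,[P_ye_a,P_yb]]=(g-1)P_yb$. On the pair, with $X_a=X_{e_a}$, this becomes
$$\sum_a[X_a,[X_a,X_b]]=(g-1)\,(P_{y_1}b,\ 8P_{y_2}b).$$
Put $u=(8x_1-x_2)/6$ and $w=(x_2-2x_1)/6$. Then $u+w=x_1$ and $2u+8w=x_2$, so the conditional velocity is
$$v=(P_{y_1}x_1,P_{y_2}x_2)=X_u+\frac1{g-1}\sum_a[X_a,[X_a,X_w]].$$

Write $\mathsf L_Y\rho=\operatorname{div}(\rho Y)$. This is the Lie derivative of densities, so $[\mathsf L_X,\mathsf L_Y]=\mathsf L_{[X,Y]}$. Abbreviate $\mathsf L_a=\mathsf L_{X_a}$ and $\mathsf L_w=\mathsf L_{X_w}$. For the kernel $\pi$ of the pair, (5) gives $\mathsf L_a\pi=\pi\zeta_a$, and then $\mathsf L_a\mathsf L_b\pi=\pi H_{ab}$. Therefore
$$\sum_a\bigl(\mathsf L_a\mathsf L_a\mathsf L_w-2\mathsf L_a\mathsf L_w\mathsf L_a+\mathsf L_w\mathsf L_a\mathsf L_a\bigr)\pi=\sum_a\mathsf L_a\Bigl(\pi\,\bigl[(H-2H^\top+(\operatorname{tr}H)I)\,w\bigr]_a\Bigr).$$
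The left side is the double commutator applied to $\pi$. With $h$ from (4), we conclude
$$\operatorname{div}\Bigl(\pi\sum_ah_aX_a\Bigr)=\operatorname{div}(\pi v)=-\partial_\tau\pi .$$

**Second moment.** Below, $C$ depends only on $\bar\tau$. On the product of the unit balls, the denominators in $\zeta$ are at least $e^{-\bar\tau}$. So $\zeta$ and its first two derivatives have operator norm at most $Cg$.

It follows that $\zeta^\top w$ is $Cg$-Lipschitz and that $\operatorname{tr}H=|\zeta|^2+\sum_aX_a\zeta_a$ is $Cg^2$-Lipschitz. Both have mean zero under $\pi$, because their products with $\pi$ are divergences.

The uniform law on the pair has spectral gap $g-1$, and $\pi$ is its image under a flow with Lipschitz constant $e^{\bar\tau}$. The Poincaré inequality therefore gives
$$\mathbb E(\zeta^\top w)^2\le Cg,\qquad \mathbb E(\operatorname{tr}H)^2\le Cg^3 .$$
Also $|Hw|+|H^\top w|\le Cg\,(1+|\zeta^\top w|)$. Substituting into (4) gives $\mathbb E|h|^2\le Cg$.

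The target has second moment $\frac52\,\mathbb E|h|^2$ per coordinate, which proves the upper bound. Part (a) gives the lower bound $g/16$. Grids of the kind required in (a) exist: take, for instance, all sign vectors as the tokens. ∎
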